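# Interior-Point Metrics of Nonnegative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Ferreira and Oliveira for the Riemannian subgradient method is motivated by interior-point metrics and assumes nonnegative sectional curvature. We ask which feasible regions have a barrier metric of this kind. For hyperbolic barriers, which include the logarithmic barriers of linear, second-order cone, and semidefinite programming, they are exactly the products of simplices and half-lines. For every hyperbolic barrier on any other region, the basic inequality of the method fails for some convex function. For barriers with a semialgebraic gradient and affinely invariant bounds on all derivatives, the region must be a simple polyhedron. It is then an orthant if it is a cone, and a simplex if it is bounded and the curvature is positive.

**Key Words.** Self-concordant barriers, Hessian metrics, sectional curvature, subgradient methods, simple polyhedra.

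## 1. Introduction

Ferreira and Oliveira (Ref. 1) proved that the subgradient method converges on complete manifolds of sectional curvature $K\ge0$. Their proof rests on the inequality

$$d^2\big(\exp_x(-ts/\|s\|),y\big)\le d^2(x,y)+t^2+2[t/\|s\|][f(y)-f(x)],\tag{1}$$

where $f$ is geodesically convex, $s\ne0$ is a subgradient at $x$, and $t>0$. Their motivation is the geometry of interior-point methods (Refs. 2, 3), and their two examples are the orthant and the simplex. Later work treats curvature bounded below, with modified inequalities (Refs. 4–6). It seems not to have been asked how many interior-point metrics the original hypothesis covers.

We show that the two examples are close to a complete list. Let $D$ be an open convex set containing no line, endowed with the Hessian metric of a barrier.

- If the barrier is *tame*, meaning that its gradient is semialgebraic and all its derivatives satisfy bounds of self-concordance type, then $K\ge0$ forces $\overline D$ to be a simple polyhedron. The only cone that occurs is the orthant. The only bounded region that occurs with $K>0$ is the simplex (Theorem 5.2).
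- A *hyperbolic* barrier with $K\ge0$ exists exactly when $D$ is affinely a product of simplices and half-lines (Theorem 5.3).
- For a hyperbolic barrier, (1) holds for all convex functions exactly when $K\ge0$ (Theorem 5.4).

The closest rigidity results known to us impose a differential equation on the barrier. They concern flat affine spheres (Ref. 7) and complete Tchebychev hypersurfaces with nonnegative Ricci curvature and constant scalar curvature (Ref. 8). No equation is imposed here, and only the domain is rigid: Totaro (Ref. 9, Lemma 4.1) found that $-\log[xyz(x+y+z)]$ has positively curved level sets.

Three steps have antecedents. Polyhedrality (Theorem 5.1) can also be deduced from Vernicos's theorem on the volume growth of Hilbert geometries (Ref. 10). The count in Lemma 4.4 is inspired by the correspondence between $m$-gons and cubic differentials with $m-3$ zeros, due to Dumas and Wolf (Ref. 11). A combinatorial form of Lemma 4.6 appears in Wiemeler's work on torus manifolds (Ref. 12).

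## 2. Basic Concepts

A *pair* $(g,C)$ on a vector space consists of an inner product $g=\langle\cdot,\cdot\rangle$ and a symmetric trilinear form $C$. Define

$$\langle X\circ Y,Z\rangle:=C(X,Y,Z),\qquad \kappa(X,Y):=\|X\circ Y\|^2-\langle X\circ X,Y\circ Y\rangle .$$

The pair is *positive* if $\kappa(X,Y)>0$ for all linearly independent $X,Y$. A smooth function $F$ with positive definite Hessian defines at each point the pair $(F'',-F'''/2)$.

**Lemma 2.1.** The metric $F''$ has the connection $\nabla_XY=Y'[X]-X\circ Y$. The plane with orthonormal basis $X,Y$ has sectional curvature $\kappa(X,Y)$.

**Proof.** See Ref. 9, Section 2. □

A function on a cone is called *homogeneous* if $F(sx)=F(x)-\nu\log s$ for $s>0$. Differentiation then gives

$$\langle x,X\rangle=-F'(x)[X],\qquad \|x\|^2=\nu,\qquad x\circ X=X.\tag{2}$$

Hence the vector field $x$ is parallel, and the cone is the Riemannian product of a line and a level set of $F$.

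For a pair on a plane and an orthonormal basis $X,Y$, put

$$\overline C(X):=C(X,X,X)-3C(X,Y,Y).$$

For other nonzero vectors, $\overline C$ is evaluated after normalization.

**Lemma 2.2.** Let $(g,C)$ be a positive pair.

(a) In dimension two, $\overline C=A\cos3(\theta-\theta_0)$ on the unit circle, with $A>0$.

(b) If $u$ is a local maximizer of $C(X,X,X)$ on the unit sphere, with positive value, then the restriction of the pair to $u^\perp$ is positive.

**Proof.** (a) Since $\overline C(X)=\operatorname{Re}C(X+iY,X+iY,X+iY)$, it is a third harmonic. Let $a,b,c,e$ be the components $C_{111},C_{112},C_{122},C_{222}$ in an orthonormal basis. Then

$$\kappa=b^2+c^2-ac-be.\tag{3}$$

If $\overline C\equiv0$, then $a=3c$ and $e=3b$, so $\kappa\le0$.

(b) We have $u\circ u=\lambda u$ with $\lambda>0$. Thus $L:X\mapsto u\circ X$ preserves $u^\perp$. By the second-order condition, its eigenvalues $\mu$ there are at most $\lambda/2$. A unit eigenvector $X$ gives $\kappa(u,X)=\mu(\mu-\lambda)>0$, so $\mu<0$. On $u^\perp$, the function $\kappa$ of the restricted pair equals

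$$\kappa(X,Y)+\langle LX,X\rangle\langle LY,Y\rangle-\langle LX,Y\rangle^2,$$

which is at least $\kappa(X,Y)$ by the Cauchy–Schwarz inequality. □

**Theorem 2.1** (Cheeger and Gromoll). A complete manifold with $K\ge0$ is a Riemannian product $\mathbb R^k\times N$, where $N$ contains no geodesic line and has a compact isometry group. Its isometry group is the product of those of the factors.

**Proof.** See Ref. 13, Section 6. □

**Theorem 2.2** (Güler). Let $p$ be a homogeneous hyperbolic polynomial, positive on its open hyperbolicity cone, and let $F=-\log p$. Then $F'''(x)[z,h,h]\le0$ for all $x,z$ in that cone and all $h$.

**Proof.** See Ref. 14, Section 6. □

We also use standard facts on semialgebraic functions (Ref. 15). They admit curve selection, and their derivatives and pointwise limits in a parameter are semialgebraic. A bounded one of a single variable has a limit as $t\downarrow0$, and a positive one is asymptotic to $\beta t^\xi$ for some $\beta>0$ and some exponent $\xi$.

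## 3. Definition of the Problem

A *domain* is a nonempty open convex set $D\subset\mathbb R^n$ that contains no line. For $x\in D$, put

$$\rho_x(h):=\inf\{1/t:\ t>0,\ x\pm th\in D\}.$$

**Definition 3.1.** A *barrier* on $D$ is a $C^\infty$ function $F$ such that, for some $\Lambda\ge1$ and all $x,h$,

$$\Lambda^{-2}\rho_x(h)^2\le F''(x)[h,h]\le\Lambda^2\rho_x(h)^2.\tag{4}$$

It is *tame* if $F'$ is semialgebraic and there are constants $\Lambda_k$ with

$$|F^{(k)}(x)[h,\dots,h]|\le\Lambda_k\,\rho_x(h)^k,\qquad k=1,2,\dots\tag{5}$$

Every smooth self-concordant barrier satisfies (4); see Ref. 16, Proposition 2.3.2. The Finsler norm of the Hilbert metric $d_H$ lies between $\rho_x/2$ and $\rho_x$. So the Riemannian distance satisfies $d_H/\Lambda\le d\le2\Lambda d_H$, and $(D,F'')$ is complete. By (4), $F$ tends to infinity along segments that end on the boundary.

**Definition 3.2.** A barrier is *hyperbolic* if $F=-\sum_kc_k\log p_k$, where the sum is finite, $c_k>0$, and each $p_k$ is a polynomial that is positive on $D$ and has only real zeros on every line meeting $D$.

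Any function of this form satisfies

$$F(x+th)=F(x)-\sum_j\gamma_j\log(1+\lambda_jt),$$

with $\lambda_j$ real, $\gamma_j\ge\min_k c_k$, and $\sum_j\gamma_j\le\mu:=1+\sum_kc_k\deg p_k$. Therefore it is convex, and

$$F'(x)[h]^2\le\mu F''(x)[h,h].\tag{6}$$

If it tends to infinity at the boundary, then $\max_j|\lambda_j|=\rho_x(h)$, so it is a tame barrier.

The hyperbolic class contains the logarithmic barriers of polyhedra, with arbitrary weights and redundant inequalities, and $-\log\det$ on spectrahedra. The universal and volumetric barriers of a polytope are tame as well. Indeed, each is a multiple of the logarithm of a positive combination of products of reciprocal slacks, and this gives (5).

The problem is to determine the domains that carry a barrier with $K\ge0$. The condition $K>0$ is considered only for $n\ge2$.

## 4. Preliminary Results

Write $D_t\to D_0$ if, for small $t>0$, each compact subset of $D_0$ lies in $D_t$ and each point outside $\overline{D_0}$ lies outside $D_t$.

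**Lemma 4.1.** Let $F$ be a tame barrier on $D$ with $K\ge0$. Let $A(t)$ be a diagonal matrix whose diagonal entries are positive semialgebraic functions with exponents $\xi_i$, and let $\xi=\operatorname{diag}(\xi_i)$. Suppose that $A(t)^{-1}D\to D_0$, a domain invariant under the maps $s^\xi$, $s>0$. Fix $y_0\in D_0$. Then

$$F_t(y):=F(A(t)y)-F(A(t)y_0)$$

converges locally in $C^\infty$ to a tame barrier $F_0$ on $D_0$ with $K\ge0$, and

$$F_0(s^\xi y)=F_0(y)+c\log s\tag{7}$$

for some constant $c$. If $F$ is homogeneous or hyperbolic, so is $F_0$.

**Proof.** The bounds (4) and (5) are affinely invariant, and the norms $\rho$ of $A(t)^{-1}D$ converge to those of $D_0$. So the $F_t$ are locally bounded in every $C^k$. The gradient $F_t'(y)$ is bounded and semialgebraic in $t$, hence it converges, and the limit is semialgebraic. This gives convergence in $C^\infty$. The bounds, the curvature sign, and homogeneity pass to the limit.

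Since $A(t)^{-1}A(st)\to s^\xi$, comparison of $F_{st}$ with $F_t$ shows that $F_0(s^\xi y)-F_0(y)$ is independent of $y$. It is continuous and additive in $\log s$, which proves (7).

In the hyperbolic case, the logarithms of the polynomials $p_k(A(t)y)/p_k(A(t)y_0)$ are locally bounded on $D_0$. The coefficients are therefore bounded, and converge. The limit polynomials are positive on $D_0$, and they have only real zeros on lines meeting $D_0$ by Hurwitz's theorem. □

**Lemma 4.2.** Let $F_0$ be a barrier on $D_0$ with $K\ge0$ that satisfies (7). Let $D_0$ be a product of domains in the eigenspaces of $\xi$. Assume one of the following:

(a) $\xi$ is a multiple of a projection;

(b) $D_0$ is the open quadrant, or $D_0$ is the open orthant of $\mathbb R^3$ and $F_0$ is homogeneous.

Then $F_0$ is a sum of functions, each depending on one eigenspace component.

**Proof.** By (7), $V(y)=\xi y$ is a Killing field and $F_0'[V]=c$. We show that $V$ is parallel.

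In case (a), we may suppose that $\xi^2=\xi$. Differentiating $F_0'[V]=c$ along $V$ gives $\|V\|^2=-c$. By Theorem 2.1, $V=V_1+V_2$, with Killing fields on $\mathbb R^k$ and on $N$. Each has constant length, so $V_1$ is a translation field. The closure of the flow of $V_2$ is a torus acting smoothly on the contractible manifold $N$. Such an action has a fixed point (Ref. 17, Chapter IV). Hence $V_2=0$.

In case (b), we may suppose that $\xi$ is not scalar. Let $\Sigma$ be the quadrant or, respectively, the surface of rays of the orthant, which is the factor orthogonal to the field $y$. The flow of $V$ acts isometrically on $\Sigma$ with unbounded orbits. By Theorem 2.1, $\Sigma$ is the Euclidean plane, and the flow consists of translations. For the orthant, the remaining component $\langle V,y\rangle=-c$ is constant by (2). So $V$ is parallel.

By Lemma 2.1, $\xi X=V\circ X$ for all $X$. Thus $\xi$ is self-adjoint for every $F_0''(y)$. Its eigenspaces are orthogonal, so the mixed second derivatives vanish. □

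Say that a barrier has *property (P)* if, on every compact subset of its domain, its field of pairs is a uniform limit of continuous fields of positive pairs. Barriers with $K>0$ have this property.

**Lemma 4.3.** Let $\overline D$ be a polyhedron, $F$ a tame barrier with $K\ge0$, and $G$ a nonempty proper face. Then the relative interior of $G$ carries a tame barrier $F_G$ with $K\ge0$, and the transversal cone of $\overline D$ at $G$ carries a homogeneous one. If $F$ is hyperbolic, so is $F_G$. If $F$ has property (P) and $G$ is a facet, then $F_G$ has property (P).

**Proof.** Put the origin in $G$. Use coordinates $(y,z)$, with $y$ in the span of $G$ and $z$ in a complement, and let $A(t)(y,z)=(y,tz)$. Then $D_0$ is the product of the relative interior of $G$ and the open transversal cone $T$. Lemmas 4.1 and 4.2 give

$$F_0=F_G(y)+F_T(z),$$

where $F_T$ is homogeneous by (7). The summands are, up to constants, restrictions of $F_0$ to affine slices, and they define the factors of a Riemannian product. This proves all assertions but the last.

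If $F$ has property (P), so do the $F_t$, and hence $F_0$. For a facet, $F_T=-w\log z$ with $w>0$. At the points $(y,1)$, the unit vector in the direction $\partial_z$ is a nondegenerate local maximizer of the cubic form on the unit sphere, with positive value.

Let $y$ range over a compact set. Each sufficiently close field of positive pairs has a unique nearby local maximizer $u(y)$, which is continuous in $y$. Restrict the pairs to $u(y)^\perp$, and identify this space with the span of $G$ by projection along $\partial_z$. The resulting pairs are positive by Lemma 2.2(b), and they converge uniformly to those of $F_G$. □

The next obstruction is topological.

**Lemma 4.4.** Let $\Omega$ be the interior of a bounded convex $m$-gon. Assume one of the following:

(a) $\Omega$ has a tame barrier with $K\ge0$ and property (P);

(b) the cone over $\Omega$ has a tame homogeneous barrier with $K\ge0$.

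Then $m=3$.

**Proof.** In case (b), identify $T_x\Omega$ with $\mathbb R^3/\mathbb Rx$, hence with $x^\perp$, and restrict the pair to it. By (2), the restriction has $\kappa=K+1/\nu>0$ on orthonormal bases. So in both cases $\Omega$ carries a field of pairs that is, on compact sets, a limit of positive ones.

Let $v_j$ be the vertices in counterclockwise order, and let $n_j$ be the Euclidean outer normal of the edge $[v_j,v_{j+1}]$. Write points of $\Omega$ as

$$x=-x_1n_j+x_2v_j+x_3v_{j+1},\qquad x_2+x_3=1.$$

Let $E_j(\eta)$ be the set of $x\in\Omega$ with $x_1<\eta\min(x_2,x_3)$. Let $V_j(\eta)$ be the set of $x\in\Omega$ at Euclidean distance less than $\eta$ from $v_j$. Both sets are convex. Let $p_j$ and $p_j'$ have the coordinates $(t^2,1-t,t)$ and $(t^2,t,1-t)$. We claim that, for small $\eta$ and $t$:

(i) $\overline C(n_j)<0$ on $E_j(\eta)$;

(ii) $\overline C(v_j-x)>0$ on $V_j(\eta)$;

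(iii) $n_j$ makes an acute $g$-angle with $v_j-x$ at $x=p_j$, and with $v_{j+1}-x$ at $x=p_j'$.

If (i) or (ii) fails for all small $\eta$, then it fails along a semialgebraic curve $x(t)$ in $E_j(t)$ or $V_j(t)$. We rescale along this curve and verify the strict inequality for the limit barrier, which is a contradiction. For (iii), we rescale along the given curves.

*Case (a).* For (i), put the origin at the limit point of the curve, with axes along $-n_j$ and along the edge. If this point is a vertex, let $A(t)$ be the diagonal matrix of the coordinates of $x(t)$. The limit domain is the quadrant, and $\xi_1>\xi_2>0$. If it is not a vertex, let $A(t)=\operatorname{diag}(x_1(t),1)$. In both situations, Lemma 4.2 and (7) give $F_0=-w\log y_1+F_1(y_2)$. The direction $-n_j$ becomes $e_1$, and $\overline C(e_1)=w^{-1/2}>0$.

For (ii), put the origin at $v_j$, take the two edges as axes, and rescale by the coordinates of $x(t)$. Both exponents are positive. If they are equal, $F_0$ is homogeneous by (7). If not, it is a sum of two logarithms by Lemma 4.2, and is again homogeneous. The direction $v_j-x$ becomes $-y$, and (2) gives $\overline C(-y)=2\nu^{-1/2}>0$.

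For (iii), the exponents are $2$ and $1$, so $F_0=-w_1\log y_1-w_2\log y_2$. At $y=(1,1)$, the two directions are $-e_1$ and $-y$. Their inner product is $w_1>0$.

*Case (b).* For (i) and (iii), use the basis $-n_j,v_j,v_{j+1}$. For (ii), use $v_{j-1}-v_j,\ v_{j+1}-v_j,\ v_j$, and note that $v_j-x$ equals $v_j$ modulo $x$. Let $A(t)$ be the diagonal matrix of the coordinates of the curve. The limit domain is the orthant, and the curve becomes the point $y=(1,1,1)$.

In (i) and (ii), the exponent of the direction $-n_j$, respectively $v_j$, differs from the other two. By Lemma 4.2, the corresponding variable $y_i$ appears only in a summand $-w\log y_i$. Thus $e_i\circ e_i=e_i$, $\|e_i\|^2=w$, and $e_i\circ Y=0$ for $Y\perp e_i$. The projection of $e_i$ onto $y^\perp$ is $U=e_i-(w/\nu)y$. For a unit vector $Y$ orthogonal to $e_i$ and $y$,

$$C(U,U,U)=(1-2w/\nu)\|U\|^2,\qquad C(U,Y,Y)=-w/\nu .$$

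Hence $\overline C(U)=(1+w/\nu)/\|U\|>0$.

In (iii), the three exponents are distinct, so $F_0=-\sum w_i\log y_i$. The projections of $-e_1$ and $e_i$, $i=2,3$, have the inner product $w_1w_i/\nu>0$. This proves the claim.

*The count.* Take $t$ so small that $[p_j,p_j']\subset E_j(\eta)$ and $[p_{j-1}',p_j]\subset V_j(\eta)$ for all $j$. Let $Z$ be the convex hull of these segments. Replace the pairs on $Z$ by positive ones, so close that (i) and (ii) persist on the segments and (iii) persists at their ends.

By Lemma 2.2(a), $\overline C$ has six extremal directions at each point of $Z$, spaced by the $g$-angle $\pi/3$. As $Z$ is simply connected, their Euclidean angles lift to continuous functions $\theta_i$, $i\in\mathbb Z$, with $\theta_i<\theta_{i+1}$ and $\theta_{i+6}=\theta_i+2\pi$. Let the even indices be the maxima. A lifted direction with $\overline C\ne0$ is at $g$-angle less than $\pi/6$ from a unique $\theta_i$. Call $i$ its *label*.

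Let $\beta_j$ be the angle of $n_j$, with $0<\beta_j-\beta_{j-1}<\pi$ and $\beta_{j+m}=\beta_j+2\pi$. The vector $v_j-x$ has a positive Euclidean inner product with $n_{j-1}$ and with $n_j$. So its angle has a continuous lift $\alpha_j(x)$ within $\pi/2$ of both $\beta_{j-1}$ and $\beta_j$.

By (i), $\beta_j$ has a constant odd label $b_j$ on $[p_j,p_j']$. By (ii), $\alpha_j$ has a constant even label $a_j$ on $[p_{j-1}',p_j]$. At $p_j$, we have $v_j-x=x_1n_j-x_3(v_{j+1}-v_j)$, so $\alpha_j<\beta_j$. By (iii),

$$-\pi/3<(b_j-a_j)\pi/3<\pi/2+\pi/3.$$

Since $b_j-a_j$ is odd, it equals $1$. In the same way, $a_{j+1}-b_j=1$. But $\alpha_{j+m}=\alpha_j+2\pi$, so $2m=a_{j+m}-a_j=6$. □

**Lemma 4.5.** Let $\overline D\subset\mathbb R^2$ be a polygon, possibly unbounded, with a hyperbolic barrier $F$ such that $K\ge0$. Then $\overline D$ is affinely a triangle, a square, a half-strip, or a quadrant.

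**Proof.** Suppose that it is neither a triangle nor a quadrant. Then it has consecutive edges $G_1,G_2,G_3$ with $G_1\cap G_3=\emptyset$. Let $\ell_i\ge0$ be their affine inequalities. Some $p_k$ vanishes on $G_i$, and is divisible by $\ell_i$. Therefore,

$$F=-\sum_{i=1}^3w_i\log\ell_i+H,\qquad H=-\sum_kc_k\log r_k,$$

where $w_i>0$ and no $r_k$ is divisible by an $\ell_i$. The $r_k$ satisfy the conditions of Definition 3.2, so $H$ satisfies (6). With $y_i=-\sqrt{w_i}\log\ell_i$, the map

$$\Psi=(y_1,y_2,y_3,H/\sqrt\mu):(D,d)\to\mathbb R^4$$

is thus 1-Lipschitz.

Fix $x_0\in D$, and choose a point in the relative interior of $G_i$ where no $r_k$ vanishes. For large $t$, let $x_i(t)$ be the point with $y_i=t$ on the segment from $x_0$ to the chosen point. On this segment, $F''$ differs from $dy_i^2$ by a bounded form. Hence

$$\Psi(x_i(t))=te_i+O(1),\qquad d(x_0,x_i(t))=t+O(1).\tag{8}$$

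The sets $\{y_1\ge R\}$ and $\{y_3\ge R\}$ are disjoint for large $R$, because $\ell_1+\ell_3$ has a positive minimum on $\overline D$. So

$$d(x_1(t),x_3(t))\ge2t-2R.\tag{9}$$

By (8) and (9), the Euclidean comparison angle of $x_1(t),x_0,x_3(t)$ at $x_0$ tends to $\pi$. By Toponogov's theorem, comparison angles do not decrease when the two minimal geodesics from $x_0$ are shortened. A subsequence of these geodesics therefore converges to a line. By Theorem 2.1, $(D,F'')$ is a Euclidean plane.

Take $x_0$ as its origin, and pass to a subsequence on which $x_i(t)/t\to u_i$. By (8) and (9),

$$|u_i|=1,\qquad u_3=-u_1,\qquad |u_2-u_1|\ge\sqrt2,\qquad |u_2-u_3|\ge\sqrt2 .$$

So $u_2\perp u_1$. The Riemannian midpoint $q(t)$ of $x_1(t)$ and $x_2(t)$ is at distance $t/\sqrt2+o(t)$ from both. As $\Psi$ is 1-Lipschitz, (8) forces

$$\Psi(q(t))=t(e_1+e_2)/2+o(t).$$

Thus $q(t)$ tends exponentially fast to the vertex $v=G_1\cap G_2$, while $H(q(t))=o(t)$. It follows that no $r_k$ vanishes at $v$, and $H$ is smooth there.

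Now consider the rational map $x\mapsto[F''(x)]$ into the projective plane of binary quadratic forms. In coordinates for which $F''(x)=I$, formula (3) shows that $\det(F'',\partial_1F'',\partial_2F'')$ is a multiple of $\kappa$ at $x$. This determinant therefore vanishes identically, and the map has rank at most one. So the Zariski closure $\Gamma$ of its image is irreducible, of dimension at most one.

Letting $x\to v$ with $\ell_1/\ell_2$ fixed shows that $\Gamma$ contains the segment between $[d\ell_1^2]$ and $[d\ell_2^2]$. Hence $\Gamma$ is the line through these points. Letting $x$ tend to a generic point of any edge $\{\ell=0\}$ gives $[d\ell^2]\in\Gamma$. The only forms of rank one on this line are $[d\ell_1^2]$ and $[d\ell_2^2]$. So every edge is parallel to $G_1$ or $G_2$. □

A polyhedron in $\mathbb R^n$ containing no line is *simple* if each vertex lies on exactly $n$ facets.

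**Lemma 4.6.** If every two-dimensional face of a simple polyhedron $P$ is one of the four polygons of Lemma 4.5, then $P$ is affinely a product of simplices and half-lines.

**Proof.** Let $n\ge2$. Put a vertex $v$ at the origin, with its edges along the positive axes and its bounded edges ending at unit vectors $e_i$. Such an $e_i$ lies on exactly one facet that misses $v$, say

$$\ell_i=1-x_i-\sum_{j\ne i}a_{ij}x_j=0.$$

The face spanned by the axes $i,j$ shows that $a_{ij}=1$ if it is a triangle, and $a_{ij}=0$ otherwise. If $a_{ij}=1$, then $\ell_i$ vanishes at the vertex $e_j$, so $\ell_i=\ell_j$. The distinct $\ell_i$ thus involve disjoint sets of variables, and

$$Q=\{x\ge0,\ \ell_i\ge0\text{ for all bounded edges } i\}$$

is a product of simplices and half-lines. It has the same two-dimensional faces at $v$ as $P$.

Let $S(v)$ be the set of facets of $P$ that contain $v$ or one of its neighbors. These are the facets defining $Q$. Each edge of $P$ at a neighbor $w$ of $v$ lies in a two-dimensional face at $v$. So $w$ and its neighbors are vertices of $Q$. Each of them lies on $n$ members of $S(v)$, and by simplicity on no other facet. Hence $S(w)\subset S(v)$. The vertex graph is connected and every facet contains a vertex, so $S(v)$ contains all facets, and $P=Q$. □

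## 5. Classification of the Domains

**Theorem 5.1.** If $D$ has a barrier with nonnegative Ricci curvature, then $\overline D$ is a polyhedron.

**Proof.** Only completeness, the curvature, and the comparison of $d$ with $d_H$ are used. So, after a projective transformation, we may suppose that $D$ is bounded and contains $0$.

Let $z_1,\dots,z_N$ be distinct exposed points of $\overline D$, and let $\ell_i\ge0$ be affine functions on $\overline D$ that vanish only at $z_i$. The points $x_i=(1-e^{-2t})z_i$ satisfy $d_H(0,x_i)=t+O(1)$ and, for $i\ne j$,

$$d_H(x_i,x_j)\ge\frac12\log\frac{\ell_i(x_j)\ell_j(x_i)}{\ell_i(x_i)\ell_j(x_j)}=2t+O(1).$$

For large $t$, the Riemannian balls of radius $t/(2\Lambda)$ about the $x_i$ are disjoint and lie in the ball of radius $3\Lambda t$ about $0$. The Bishop–Gromov inequality gives $N\le(12\Lambda^2)^n$. Exposed points are dense among extreme points, so $\overline D$ is a polytope. □

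**Theorem 5.2.** Let $D$ have a tame barrier with $K\ge0$.

(a) $\overline D$ is a simple polyhedron. In particular, if $D$ is a cone, it is linearly isomorphic to the open orthant.

(b) If $D$ is bounded, $n\ge2$, and $K>0$, then $\overline D$ is a simplex.

**Proof.** (a) By Theorem 5.1, and by Lemma 4.3 at each vertex, it suffices to show that a polyhedral cone with a tame barrier of nonnegative curvature is simplicial. We use induction on $n$. For $n\le2$, there is nothing to prove.

For $n=3$, Lemma 4.3 at the apex gives a homogeneous barrier, and Lemma 4.4(b) applies.

For $n\ge4$, Lemma 4.3 and the induction hypothesis show that all facets, and all transversal cones at extreme rays, are simplicial. A cross-section of the cone is then a polytope of dimension at least three that is both simplicial and simple. Such a polytope is a simplex (Ref. 18, Chapter 0).

(b) Apply Lemma 4.3 to a chain of successive facets. Every two-dimensional face then has a tame barrier with $K\ge0$ and property (P), so it is a triangle by Lemma 4.4(a). By part (a) and Lemma 4.6, $\overline D$ is a product of simplices. It has no square face, so there is only one factor. □

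**Theorem 5.3.** A domain has a hyperbolic barrier with $K\ge0$ if and only if it is affinely a product of open simplices and open half-lines.

**Proof.** Necessity follows from Theorem 5.2(a) and Lemmas 4.3, 4.5, and 4.6.

For sufficiency, take the sum of the standard logarithmic barriers of the factors, which gives a Riemannian product. On the simplex $\{x>0,\ \sum x_i=1\}$, the map $y=\log x$ is an isometry onto the hypersurface $\sum e^{y_i}=1$. Its second fundamental form is definite, so $K>0$ in dimension at least two, as also observed in Ref. 19. □

Conceivably, (1) could survive some negative curvature because too few functions are convex on the whole manifold. This does not happen.

**Theorem 5.4.** For a hyperbolic barrier on $D$, inequality (1) holds for all geodesically convex $f:D\to\mathbb R$, and all $x,y,s,t$, if and only if $K\ge0$.

**Proof.** Sufficiency is Lemma 4.1 of Ref. 1. For necessity, suppose that orthonormal vectors $X,Y$ at $z$ span a plane of curvature $K_0<0$. The Bregman divergence

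$$B(x)=F(z)-F(x)-F'(x)[z-x]$$

is positive for $x\ne z$, and its Riemannian gradient is $x-z$. Homogenize the $p_k$, and let $\widehat F$ be the resulting homogeneous function. The homogenized polynomials are hyperbolic, and their cones contain $D\times\{1\}$. By Lemma 2.1 and Theorem 2.2,

$$\operatorname{Hess}B(h,h)=\|h\|^2+\tfrac12F'''(x)[x-z,h,h]=-\tfrac12\widehat F'''(x,1)[(z,1),(h,0),(h,0)]\ge0 .$$

So $B$ is geodesically convex.

In normal coordinates $u$ at $z$, let $f_0=-\langle X,u\rangle+A\|u\|^3$. Near $z$, the Hessian of the linear term is $O(\|u\|)$, and that of $\|u\|^3$ is at least $\|u\|g$. For large $A$, $f_0$ is thus convex on a small closed normal ball. Choose $R>0$ so that $RB-1>f_0$ on the boundary of the ball. Let $f=\max(f_0,RB-1)$ on the ball, and $f=RB-1$ outside it. Then $f$ is convex on $D$ and equals $f_0$ near $z$.

Take $x=z$, $s=-X$, and $y=\exp_z(\sigma Y)$ with small $\sigma>0$. The right side of (1) is $\sigma^2+t^2+2At\sigma^3$. The left side is

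$$\sigma^2+t^2-\tfrac13K_0t^2\sigma^2+O\big(t^2\sigma^2(t+\sigma)\big).$$

For small fixed $t$ and $\sigma\downarrow0$, inequality (1) fails. □

We finish by adding linear constraints to the two examples of Ref. 1. In each case, the feasible set is assumed nonempty.

**Example 5.1.** Give $\{x>0:\ Ax=b\}$ the affine-scaling metric $\sum dx_i^2/x_i^2$. By Theorems 5.3 and 5.4, inequality (1) can hold for all convex functions only if this set is a product of simplices and half-lines. When each inequality $x_i\ge0$ defines its own facet, this condition is also sufficient. A trapezoid that is not a parallelogram already violates it. The polytope of doubly stochastic matrices of order at least three is not simple, so no tame barrier gives it nonnegative curvature.

**Example 5.2.** Give $\{x\in\mathbb R^N:\ x>0,\ Ax=0,\ \sum x_i=1\}$ the projective metric

$$\sum(d\log x_i)^2-\frac1N\Big(\sum d\log x_i\Big)^2.$$

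By (2), its product with a line is the cone $\{x>0:\ Ax=0\}$ with the logarithmic barrier metric. Theorem 5.2(a) shows that $K\ge0$ only if the feasible set is a simplex.

## 6. Conclusions

For hyperbolic barriers, the curvature hypothesis of Ref. 1 restricts the feasible region to products of the two regions given there as examples. For tame barriers on cones, it leaves only the orthant. Self-concordant barriers have bounded curvature by Lemma 2.1, so the extensions in Refs. 4 and 5 are the appropriate convergence results for general interior-point metrics.

Two questions are not settled here. We do not know whether Theorem 5.2 holds without tameness. We also do not know whether a tame barrier that is not hyperbolic can have $K\ge0$ on a simple polyhedron outside the list of Theorem 5.3, such as a pentagon.
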